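# A short proof of the hardness of the min-max regret assignment problem with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aissi, Bazgan and Vanderpooten proved that the min-max regret assignment problem with interval data is strongly *NP*-hard. We give a short direct reduction from vertex cover, in which every interval is $[0,1]$ or $[1,1]$ and every agent has at most two uncertain costs. The proof needs no intermediate problem, no matching duality and no case analysis. We also include a brief proof, along known lines, that the min-max and min-max regret assignment problems are strongly *NP*-hard when the number of discrete scenarios is part of the input.

**Keywords:** assignment problem, min-max regret, interval data, vertex cover, *NP*-hard.

## 1 Introduction

When the costs of an assignment problem are not known exactly, a solution can be judged by its worst behaviour over a set of cost vectors, called *scenarios*. The min-max criterion looks at its largest cost. The min-max regret criterion looks at its largest excess over the optimum of the scenario. Scenarios are either listed one by one (the *discrete scenario case*) or obtained by letting each cost vary independently in an interval (the *interval data case*).

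Kouvelis and Yu [9] showed that both criteria lead to *NP*-hard assignment problems with two scenarios. Aissi, Bazgan and Vanderpooten [1] proved strong *NP*-hardness for both criteria with an unbounded number of scenarios. They also proved it for min-max regret with interval data, with interval bounds equal to $0$, $1$ or one polynomially large number. Their proofs transfer the hardness of the corresponding shortest path problems [2, 12] through a construction of Hoffman and Markowitz [5].

The simplest earlier proof we know for interval data is due to Kasperski and Zieliński [8, Section 3], and it is the closest to ours. It starts from vertex cover and uses only the intervals $[0,1]$ and $[1,1]$. It has three steps.

1. The maximum regret of an assignment is expressed as a matching number.
2. König's theorem turns the minimization of this number into another problem: deleting as few vertices as possible from a bipartite graph so that all remaining degrees are at most one.
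3. Vertex cover is encoded in this deletion problem, with a gadget for each vertex and an inspection of the possible deletions in two adjacent gadgets.

The deletion problem is the complement of the dissociation set problem, which Yannakakis [11] showed to be *NP*-hard on bipartite graphs. Quoting that result would only move the work of step 3 elsewhere.

In this paper we keep step 1 and dispense with steps 2 and 3. Our instance has a choice for each *edge* of the input graph. Every assignment then selects an end of each edge, and the selected ends are a vertex cover. The matching that certifies the regret is written down directly, from one observation used twice: of two agents, at most one is assigned to a given task. The only outside result needed for the hardness proofs is the *NP*-completeness of vertex cover.

The graph formed by our uncertain costs is the input graph with each edge subdivided three times and a leaf attached to each original vertex. Both operations are familiar from work on dissociation sets: see Boliac, Cameron and Lozin [3] for subdivisions, and Brešar et al. [4] for leaves. Our contribution is the direct argument that their combination allows.

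Section 2 fixes the notation. Section 3 contains the reduction for interval data and its entire analysis. Section 4 treats discrete scenarios, Section 5 states the results for interval data, and Section 6 concludes.

## 2 Preliminaries

An instance has $N$ *agents*, $N$ *tasks* and a set $S$ of scenarios. A scenario $c$ gives a cost to every (agent, task) *pair*. A *matching* is a set of pairs in which no agent and no task occurs twice, and an *assignment* is a matching of size $N$. Since all pairs are allowed, every matching extends to an assignment.

For a set $a$ of pairs, let $val(a,c)$ be its total cost under $c$. The *maximum regret* of an assignment $a$ is
$$R_{max}(a)=\max_{c\in S}\ \max_{b}\ \{val(a,c)-val(b,c)\},$$
where $b$ ranges over all assignments. We consider the four decision problems of [1].

DISCRETE MIN-MAX (REGRET) ASSIGNMENT

*Input:* A list $S$ of scenarios with positive integer costs, and an integer $r\ge 0$.

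*Question:* Does some assignment $a$ satisfy $\max_{c\in S}val(a,c)\le r$ (for the regret version, $R_{max}(a)\le r$)?

INTERVAL MIN-MAX (REGRET) ASSIGNMENT

*Input:* An interval with nonnegative integer bounds for each pair, $S$ being the product of these intervals, and an integer $r\ge 0$.

*Question:* As above.

All our reductions start from the following problem, which is *NP*-complete [6].

VERTEX COVER

*Input:* A simple graph $G=(V,E)$ with $n$ vertices and $m$ edges, and an integer $k$.

*Question:* Does $G$ have a *vertex cover*, that is, a set of vertices meeting every edge, of size at most $k$?

We assume $m\ge1$ and $2\le k\le n$, as the other instances are easily decided.

## 3 Reduction from the vertex cover problem to the assignment problem

From $G$ we build an interval instance with $N=n+2m$.

- **Agents.** Each vertex $v$ has one copy $v_e$ for every edge $e$ containing it, and one extra copy $v_*$. These copies are the agents.
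- **Tasks.** The tasks are the $n$ vertices, the $m$ edges, and $m$ *idle* tasks.
- **Costs.** The pairs $(v_*,v)$, $(v_e,v)$ and $(v_e,e)$ are *uncertain*, with interval $[0,1]$. All other pairs have interval $[1,1]$.

Let $U$ be the set of uncertain pairs. Around an edge $e=\{u,v\}$ they form the path
$$u_*\ -\ u\ -\ u_e\ -\ e\ -\ v_e\ -\ v\ -\ v_* .$$

The first proposition is step 1 of [8] (Lemma 6(1) there). We include a proof.

**Proposition 1.** *For every assignment $a$, $R_{max}(a)$ is the largest size of a matching contained in $U\setminus a$.*

*Proof.* Let $b$ be an assignment and $c$ a scenario. Since $|a\setminus b|=|b\setminus a|$, all costs lie in $[0,1]$, and pairs outside $U$ cost $1$,
$$val(a,c)-val(b,c)=val(a\setminus b,c)-val(b\setminus a,c)\le |b\setminus a|-|(b\setminus a)\setminus U|=|b\cap(U\setminus a)|.$$
The last set is a matching contained in $U\setminus a$.

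Conversely, let $M\subseteq U\setminus a$ be a matching. Extend it to an assignment $b$, and let $c$ be $0$ on $M$ and $1$ elsewhere. Then $val(a,c)-val(b,c)=N-(N-|M|)=|M|$. □

**Proposition 2.**

*(i) For every vertex cover $C$ of $G$, there is an assignment $a$ with $R_{max}(a)\le m+|C|$.*

*(ii) For every assignment $a$, there is a vertex cover $C$ of $G$ with $R_{max}(a)\ge m+|C|$.*

*Proof.* (i) For each edge $e$, choose an end $v\in C$ and assign $v_e$ to $e$. For each vertex $v$, assign $v_*$ to $v$. Give the idle tasks to the $m$ remaining agents, and call this assignment $a$.

Every pair of $U\setminus a$ contains one of these $m$ agents or a task in $C$. So a matching in $U\setminus a$ has at most $m+|C|$ pairs, and Proposition 1 applies.

(ii) We build a matching in $U\setminus a$ in two rounds.

For each edge $e$, at most one of the two uncertain pairs containing task $e$ lies in $a$. Name the ends $u,v$ of $e$ so that $(u_e,e)\notin a$. Take the pair $(u_e,e)$, and say that $e$ *selects* $v$. The set $C$ of selected vertices is a vertex cover.

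For each $v\in C$, fix an edge $e$ that selects $v$. Neither $v_e$ nor $v_*$ was used in the first round, and at most one of the pairs $(v_e,v)$ and $(v_*,v)$ lies in $a$. Take one that does not. Different vertices have different copies, so no agent is used twice.

The result is a matching of size $m+|C|$ in $U\setminus a$, and Proposition 1 applies. □

## 4 Discrete scenario case

This section is independent of Section 3, and we claim no novelty for it. It uses the known fact that selecting $k$ items out of $n$ is a special case of assignment, together with the standard device of one scenario per constraint. Kasperski, Kurpisz and Zieliński [7] obtain stronger results, on inapproximability, for that selection problem.

Given $(G,k)$, take $V$ as the set of agents and $\{1,\dots,n\}$ as the set of tasks. For each edge $e$, create a scenario $c^e$ in which the pair $(v,j)$ costs $2$ if $v\in e$ and $j>k$, and costs $1$ otherwise.

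Let $C(a)$ be the set of agents to which an assignment $a$ gives the tasks $1,\dots,k$. Every $k$-element subset of $V$ is of this form, and
$$val(a,c^e)=n+|e\setminus C(a)|. \tag{1}$$

### 4.1 Complexity of DISCRETE MIN-MAX ASSIGNMENT

**Theorem 1.** DISCRETE MIN-MAX ASSIGNMENT *is strongly NP-hard when the number of scenarios is part of the input, even if all costs are $1$ or $2$.*

*Proof.* By (1), $\max_{e}val(a,c^e)\le n+1$ if and only if $C(a)$ meets every edge. A vertex cover of size at most $k$ can be enlarged to one of size exactly $k$. Hence the answer for $r=n+1$ is yes exactly when $G$ has a vertex cover of size at most $k$. □

### 4.2 Complexity of DISCRETE MIN-MAX REGRET ASSIGNMENT

**Theorem 2.** DISCRETE MIN-MAX REGRET ASSIGNMENT *is strongly NP-hard when the number of scenarios is part of the input, even if all costs are $1$ or $2$.*

*Proof.* As $k\ge2$, each edge $e$ is contained in some $C(b)$. By (1), every scenario therefore has optimal value $n$. Thus $R_{max}(a)=\max_e val(a,c^e)-n$, and the preceding proof applies with $r=1$. □

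## 5 Interval data case

### 5.1 Complexity of INTERVAL MIN-MAX ASSIGNMENT

As noted in [1], the scenario made of all upper bounds is a worst one for every assignment. One classical assignment problem [10] thus settles the min-max version in polynomial time.

### 5.2 Complexity of INTERVAL MIN-MAX REGRET ASSIGNMENT

**Theorem 3.** INTERVAL MIN-MAX REGRET ASSIGNMENT *is strongly NP-hard, even if every interval is $[0,1]$ or $[1,1]$ and every agent belongs to at most two pairs with interval $[0,1]$.*

*Proof.* Given $(G,k)$, take the instance of Section 3 with $r=m+k$. It has the stated form, it is built in polynomial time, and all its numbers are polynomially bounded. We show that $G$ has a vertex cover of size at most $k$ if and only if some assignment has maximum regret at most $r$.

$\Rightarrow$ From a vertex cover of size at most $k$, Proposition 2(i) gives an assignment $a$ with $R_{max}(a)\le m+k$.

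$\Leftarrow$ If $R_{max}(a)\le m+k$, Proposition 2(ii) gives a vertex cover $C$ with $m+|C|\le m+k$. □

All interval bounds here are $0$ or $1$, so Theorem 3 contains Theorem 3 of [1], including its restriction on the bounds.

## 6 Conclusions

We have derived the three hardness theorems of [1] directly from vertex cover. For interval data the reduction is exact: by Proposition 2, the optimal maximum regret is $m$ plus the minimum size of a vertex cover of $G$.

The shorter argument has a price. Our instance has $n+2m$ agents, against $2n$ in [8], and our additive term is $m$, against $n$ there. Kasperski and Zieliński use their smaller term to show that approximation within any constant below $4/3$ is *NP*-hard under the Unique Games Conjecture. We do not recover that bound, nor the approximation-preserving link with shortest paths given in [1].
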